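# The cost of prescribing trade-off bounds for approximate proper efficiency in convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proper efficiency with countably many criteria allows each criterion its own trade-off bound $M_i$. We ask which prescribed bounds can be attained by an efficient algorithm. The criteria are convex, with a common Lipschitz constant, on a compact convex set in $\mathbb R^d$. Let $\kappa_m$ be the supremum of the sums of at most $m$ of the numbers $1/(1+M_i)$. Weighted sums attain the bounds when the sum of all these numbers is at most one. We introduce an iterated Tchebycheff method that stops within $d+1$ rounds and needs only $\kappa_{2^d}<1$. For $n$ criteria on a cube and tolerance $\varepsilon$, its running time is polynomial in $n$, $d$, $\log(1/\varepsilon)$, $1/(1-\kappa_{2^d})$ and the encoding length of the data. The exponential dependence on $d$ is necessary. If $\kappa_{d+1}\le 1<\kappa_{2^{\lceil d/2\rceil}}$, solutions always exist, but finding one takes $\varepsilon^{-\Omega(1)}$ oracle calls and, for finitely many criteria, is PPAD-complete. In particular, with $n$ criteria and $2\lceil\log_2 n\rceil-1$ variables, no algorithm using polylogarithmically many calls in $1/\varepsilon$ can guarantee a uniform bound below Geoffrion's $n-1$.

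Keywords: Multiobjective optimization, Approximate proper efficiency, Tchebycheff scalarization, Infinitely many criteria, PPAD.

2020 Mathematics Subject Classification: Primary 90C29; Secondary 90C25, 90C60, 68Q17.

## 1 Introduction

An efficient solution may admit a very large improvement in one criterion at a very small cost in all the others. Geoffrion [7] excluded such solutions by requiring a bound $M$ on the ratio of gains to losses. For $n$ criteria, he showed that a minimizer of a weighted sum with positive weights $\lambda_i$ has the bound $(n-1)\max_{i,j}\lambda_j/\lambda_i$. This guarantee is never better than $n-1$, so it deteriorates as criteria are added.

Winkler [23] studied Geoffrion's notion for infinitely many criteria. Engau [3] proposed replacing the single bound by one bound $M_i$ for each criterion. Approximate proper efficiency was introduced by Li and Wang [16] and related to weighted sums by Liu [17]. Hoseinpoor and Ghaznavi [12] joined these two lines of work, motivated in part by the approximate output of numerical methods. The proof of their Theorem 3.2 gives $M_i=(1-\lambda_i)/\lambda_i$ for weights summing to one. Weighted sums therefore attain any prescribed bounds with

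$$\sum_i \frac1{1+M_i}\le 1. \tag{1.1}$$

The bounds in their Theorem 4.2, for the augmented Tchebycheff method, also satisfy (1.1). With infinitely many criteria, both guarantees force $M_i\to\infty$.

In applications, the size of the bounds matters. Shukla et al. [20] and Kesarwani et al. [15] developed convergence results and optimality conditions for approximate solutions with a preset bound. Hozzar et al. [13] sought solutions with a least bound, and Herrmann-Wicklmayr and Flaßkamp [10] used preset bounds to sample Pareto fronts. This raises a basic question: is (1.1) a weakness of the known scalarizations, or a limit on all efficient methods?

We show that, for convex problems with a common Lipschitz constant and a compact convex feasible set, the answer depends on the number $d$ of variables. Put

$$p_i=\frac1{1+M_i},\qquad \kappa_m=\sup_{|J|\le m}\sum_{i\in J}p_i,\qquad \kappa_\infty=\sum_i p_i. \tag{1.2}$$

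There are two main results.

- If $\kappa_{2^d}<1$, a new iterated Tchebycheff method attains the bounds, for finitely or countably many criteria. For finitely many criteria on a cube, with $\kappa_{2^d}$ bounded away from one, it runs in polynomial time (Theorem 3.3). For example, it attains the uniform bound $2^{d+1}-1$, whatever the number of criteria.
- If $\kappa_{2^{\lceil d/2\rceil}}>1$, no algorithm can guarantee the bounds with a number of oracle calls polynomial in $\log(1/\varepsilon)$. If also $\kappa_{d+1}\le1$, solutions always exist, and for finitely many criteria finding one is PPAD-complete (Theorem 4.3 and Corollary 4.4).

Thus, for sufficiently many criteria, the best efficiently attainable uniform bound is $2^{\Theta(d)}$, although a solution with bound $d$ exists. For $n\le 2^{\lceil d/2\rceil}$ criteria it is exactly $n-1$. We do not determine the base of the exponential, which lies between $\sqrt2$ and $2$.

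The method builds on the Tchebycheff scalarizations of Steuer and Choo [22] and Kaliszewski [14]. Its new features are a reference point defined by a contraction and a termination proof through the Shapley–Folkman lemma. The lower bound starts from the two-dimensional Sperner problem [1]. It exploits a phenomenon discovered by Gao et al. [6]: even in high dimension, it is hard to find a place where three colors meet. Our contribution there is to realize this phenomenon with convex criteria, in such a way that trade-offs multiply while dimensions only add. The auxiliary existence statement follows the pattern of Greenberg's theorem on majority equilibria [8], and we claim no novelty for that argument.

Section 2 fixes the definitions and the computational model. Section 3 presents the method, and Section 4 proves the lower bound. Examples follow in Section 5 and a summary in Section 6.

## 2 Basic definitions and auxiliary results

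Let $I$ be finite or countably infinite, and consider

$$\mathrm{IMOP}\qquad \min_{x\in X}\ F(x)=(f_i(x))_{i\in I}. \tag{2.1}$$

Throughout, $d\ge1$, the set $X\subset\mathbb R^d$ is nonempty, compact and convex, $F$ takes values in $\ell^\infty(I)$, and all $f_i$ are convex and $L$-Lipschitz on $X$. We write $\mathbf 1$ for the vector of ones, $|\cdot|$ for the Euclidean norm, and $t^+=\max\{t,0\}$.

Let $M=(M_i)_{i\in I}$ be a family of positive numbers. A single number $M$ stands for the constant family. The following is Definition 2.5 of [12], with a constant tolerance and with the bounds specified.

**Definition 2.1.** Let $\varepsilon\ge0$. A point $x\in X$ is *$\varepsilon$-properly efficient with bounds $M$* if, whenever $y\in X$ and $f_i(y)<f_i(x)-\varepsilon$, there is $j\in I$ with $f_j(y)>f_j(x)-\varepsilon$ and

$$f_i(x)-f_i(y)-\varepsilon\le M_i\,\bigl(f_j(y)-f_j(x)+\varepsilon\bigr).$$

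This condition already implies $\varepsilon$-efficiency. To express it by inequalities, put

$$\Delta_i(x,y)=f_i(y)-f_i(x),\qquad S(x,y)=\sup_{j\in I}\Delta_j(x,y),\qquad G_i=p_i\Delta_i+(1-p_i)S.$$

**Definition 2.2.** A point $x\in X$ is an *$(M,\varepsilon)$-solution* if $G_i(x,y)\ge-\varepsilon$ for all $i\in I$ and $y\in X$.

**Lemma 2.3.** *Definition 2.1 implies Definition 2.2, and they are equivalent for finite $I$. For infinite $I$, an $(M,\varepsilon)$-solution satisfies Definition 2.1 after any strict increase of $\varepsilon$, and also after any strict increase of all the $M_i$.*

*Proof.* Fix $y$ and let $a_j=\Delta_j(x,y)+\varepsilon$. The inequality $G_i\ge-\varepsilon$ says that $-a_i\le M_i\sup_j a_j$. This is automatic if $a_i\ge0$. If $a_i<0$, Definition 2.1 asks for a single $j$ with $-a_i\le M_ia_j$. Such a $j$ exists if the supremum is attained or the inequality is strict. Either of the stated increases makes it strict. □

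Since $\Delta_i\le S$, we have

$$G_i\ \ge\ \lambda\Delta_i+(1-\lambda)S\qquad\text{whenever }\lambda\ge p_i. \tag{2.2}$$

This gives the weighted sum guarantee of [12, Theorem 3.2] in the form we need.

**Lemma 2.4.** *If $\kappa_\infty\le1$ and $\lambda_i=p_i/\kappa_\infty$, every $\varepsilon$-minimizer of $\sum_i\lambda_if_i$ is an $(M,\varepsilon)$-solution.*

*Proof.* We have $-\varepsilon\le\sum_j\lambda_j\Delta_j\le\lambda_i\Delta_i+(1-\lambda_i)S\le G_i$. □

For statements about complexity, we use *normalized instances*: $X=[-1,1]^d$, $L=1$ and $F(0)=0$, with rational $M_i$ and $\varepsilon$. In the *oracle model*, one call returns $F(x)$ to any requested accuracy. In the *program model*, $I$ is finite and the input contains a polynomial-time program for this task. Convexity and the Lipschitz bound are promised.

We use the standard fact that a Lipschitz convex function on the cube, given by an evaluation oracle, can be minimized to accuracy $\delta$ in time polynomial in $d$, $\log(1/\delta)$ and the logarithms of its Lipschitz constant and supremum norm [9, Section 4.3]. For the class PPAD, see [19]. It contains the problem of finding $x$ with $|Y(x)-x|\le\delta$, where $Y$ is a polynomial-time computable self-map of a cube with a given Lipschitz constant [4, 19].

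The next proposition ensures that our lower bound applies to problems that have solutions.

**Proposition 2.5.** *If $\kappa_{d+1}\le1$, then IMOP (2.1) has an $(M,0)$-solution. In the program model, finding an $(M,\varepsilon)$-solution for a given $\varepsilon>0$ then belongs to PPAD.*

*Proof.* Let $P(x)=\{y\in X: G_i(x,y)<0\text{ for some }i\}$. We first show that

$$x\notin\operatorname{conv}P(x). \tag{2.3}$$

Otherwise, by Carathéodory's theorem, $x=\sum_r\lambda_ry_r$ is a convex combination of at most $d+1$ points with $G_{i_r}(x,y_r)<0$. Put

$$S_r=S(x,y_r),\qquad \bar S=\sum_r\lambda_rS_r,\qquad D_{rj}=S_r-\Delta_j(x,y_r)\ge0.$$

Convexity of $f_j$ gives $\sum_r\lambda_rD_{rj}\le\bar S$, so $\bar S\ge0$. The inequality $G_{i_r}(x,y_r)<0$ reads $S_r<p_{i_r}D_{ri_r}$. If $J$ is the set of the indices $i_r$, then

$$\bar S<\sum_{j\in J}p_j\sum_r\lambda_rD_{rj}\le\kappa_{d+1}\bar S\le\bar S,$$

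a contradiction.

If no $P(x)$ were empty, finitely many of the open sets $\{x:y\in P(x)\}$ would cover $X$. For a subordinate partition of unity $(\psi_y)$, a Brouwer fixed point of $x\mapsto\sum_y\psi_y(x)y$ would contradict (2.3). This proves existence.

For the second claim, take a Kuhn triangulation of the cube with simplices of diameter at most $\varepsilon/8$. For each vertex $v$, the functions $G_i(v,\cdot)$ are convex. A fixed polynomial-time procedure therefore produces an $\varepsilon/4$-minimizer $Y(v)\in X$ of $\min_iG_i(v,\cdot)$. Extend $Y$ affinely over each simplex, and find $x$ with $|Y(x)-x|\le\varepsilon/8$.

By (2.3), a simplex containing $x$ has a vertex $v$ with $Y(v)\notin P(Y(x))$. Since $|v-Y(x)|\le\varepsilon/4$ and $G_i$ is 1-Lipschitz in its first argument, $\min_iG_i(v,Y(v))\ge-\varepsilon/4$. Approximate evaluation identifies a vertex at which this quantity is at least $-\varepsilon/2$. Any such vertex is an $(M,\varepsilon)$-solution. □

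## 3 The iterated Tchebycheff approach

For a reference point $u\in\ell^\infty(I)$, let

$$\tau_u(x)=\sup_{i\in I}\{f_i(x)-u_i\}.$$

Each round of the method chooses a reference point and adds a multiple of the resulting Tchebycheff function to every criterion. Fix $\theta\in(0,1)$ and an accuracy $\eta\ge0$, and put

$$W=1/\theta,\qquad Q=(1+W)^d,\qquad \theta_0=\dots=\theta_{d-1}=\theta,\qquad\theta_d=0.$$

**The method.** Start with $g_0=0$. For $k=0,\dots,d$, do the following.

1. Define $T_k:\ell^\infty(I)\to\ell^\infty(I)$ by
$$T_k(u)_i=\min_{X}\{f_i+g_k+\theta_k(\tau_u+g_k)\},$$
and choose $u^k$ with $\|T_k(u^k)-u^k\|_\infty\le\eta$.
2. Put $\tau_k=\tau_{u^k}$, $\ \phi_k=\tau_k+g_k$ and $\rho_k=\min_X\phi_k$.
3. If $k<d$, put $g_{k+1}=g_k+W\phi_k$.

The output is a minimizer of a function $\phi_k$ whose minimum $\rho_k$ is smallest.

All the minimization problems are convex. Since $|\tau_u-\tau_{u'}|\le\|u-u'\|_\infty$, the map $T_k$ is a contraction with factor $\theta_k$. Hence $u^k$ exists even for $\eta=0$. Its defining property is

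$$\Bigl|\min_X\{(f_i-u_i^k)+g_k+\theta_k\phi_k\}\Bigr|\le\eta\qquad(i\in I). \tag{3.1}$$

A small value of any $\phi_k$ certifies a uniform trade-off bound.

**Lemma 3.1.** *If $\rho\ge0$ and $\phi_k(x)\le\rho$ for some $k\le d$, then $x$ is a $(Q-1,\rho+\eta)$-solution.*

*Proof.* Let $Q_k=(1+W)^k$ and fix $y\in X$. Since $\tau_u(y)-\tau_u(x)\le S(x,y)$, induction gives

$$g_k(y)-g_k(x)\le(Q_k-1)S,\qquad \phi_k(y)-\phi_k(x)\le Q_kS.$$

The function in braces in (3.1) is at least $-\eta$ at $y$ and at most $(1+\theta_k)\rho$ at $x$. Subtracting, we obtain

$$\Delta_i+\bigl((1+\theta_k)Q_k-1\bigr)S\ge-\eta-(1+\theta_k)\rho.$$

Divide by $(1+\theta_k)Q_k$, which lies between $1+\theta_k$ and $Q$, and apply (2.2) with $p_i=1/Q$. □

The central fact is that one of the $d+1$ rounds always supplies such a certificate.

**Theorem 3.2.** *The method satisfies*

$$\min_{0\le k\le d}\rho_k\le\frac{\eta}{1-\theta}.$$

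*In particular, for $\eta=0$ its output is a $(Q-1,0)$-solution.*

*Proof.* The recursion $g_{k+1}=(1+W)g_k+W\tau_k$ gives

$$\phi_d=\sum_{l=0}^dc_l\tau_l,\qquad c_d=1,\qquad c_l=W(1+W)^{d-1-l}\quad(l<d).$$

Let $x^*$ minimize $\phi_d$ on $X$. We first show that one of these $d+1$ suprema can be replaced by a single function without destroying the optimality of $x^*$.

Let $\mathcal F_l$ be the closure of $\{f_i-u_i^l:i\in I\}$ in $C(X)$. It is compact by the Arzelà–Ascoli theorem, and $\tau_l=\max_{f\in\mathcal F_l}f$. By continuity, (3.1) remains true with any $f\in\mathcal F_k$ in place of $f_i-u_i^k$.

Extend each $f\in\mathcal F_l$ to a finite convex function on $\mathbb R^d$ by $\bar f(z)=\min_{x\in X}\{f(x)+L|z-x|\}$. For each $z$, the value $\bar f(z)$ depends continuously on $f$. The formula for the subdifferential of a maximum over a compact family [11, Theorem D.4.4.2] gives

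$$\partial\Bigl(\max_{f\in\mathcal F_l}\bar f\Bigr)(x^*)=\operatorname{conv}A_l,\qquad A_l=\bigcup\{\partial\bar f(x^*):f\in\mathcal F_l,\ f(x^*)=\tau_l(x^*)\}.$$

By optimality, there is $v\in\sum_lc_l\operatorname{conv}A_l$ with $\langle v,y-x^*\rangle\ge0$ for all $y\in X$.

The Shapley–Folkman lemma [21] says that a point in a sum of convex hulls of subsets of $\mathbb R^d$ has a representation in which all but at most $d$ summands belong to the subsets themselves. We have $d+1$ summands. Hence $v=\sum_lc_lv_l$ with all $v_l\in\operatorname{conv}A_l$ and with $v_k\in A_k$ for some $k$. There is therefore $f\in\mathcal F_k$ such that $f(x^*)=\tau_k(x^*)$ and $x^*$ minimizes

$$\Psi=c_kf+\sum_{l\ne k}c_l\tau_l$$

on $X$. We show that $\rho_k$ satisfies the required estimate.

If $k=d$, then $\Psi=f+g_d$, and (3.1) gives $\rho_d=\Psi(x^*)=\min_X(f+g_d)\le\eta$.

Suppose that $k<d$, and put $\Lambda=(1+W)^{d-1-k}$. Then

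$$\sum_{l>k}c_l=\Lambda,\qquad c_k=W\Lambda,\qquad\sum_{l<k}c_l\tau_l=(1+W)\Lambda g_k.$$

Thus $\Psi/\Lambda$ differs by a constant from $W(f+g_k)+H$, where

$$H=\sum_{l>k}\frac{c_l}{\Lambda}(\tau_l+g_k-m_l),\qquad m_l=\sup_j(u_j^k-u_j^l).$$

By (3.1) and the definition of $\phi_k$, for every $j$ we have

$$-\theta\phi_k-\eta\le f_j-u_j^k+g_k\le\phi_k\qquad\text{on }X.$$

Add $u_j^k-u_j^l$, take the supremum over $j$, subtract $m_l$, and average over $l>k$ with weights $c_l/\Lambda$. This yields

$$-\theta\phi_k-\eta\le H\le\phi_k. \tag{3.2}$$

Since $(f+g_k)(x^*)=\phi_k(x^*)\ge\rho_k$, relations (3.2) and (3.1) give

$$
\begin{aligned}
(W-\theta)\rho_k-\eta&\le\bigl(W(f+g_k)+H\bigr)(x^*)=\min_X\{W(f+g_k)+H\}\\
&\le W\min_X\{f+g_k+\theta\phi_k\}\le W\eta.
\end{aligned}
$$

Finally, $(1+W)/(W-\theta)=1/(1-\theta)$. The assertion for $\eta=0$ follows from Lemma 3.1. □

As $\theta\to1$, the number $Q$ tends to $2^d$. We now pass to individual bounds and estimate the work. A *sweep* is one approximate evaluation of a map $T_k$. It consists of one scalar convex problem for each criterion, and these problems are independent of one another.

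**Theorem 3.3.** *Suppose that $\kappa:=\kappa_{2^d}<1$, and let $0\le\varepsilon\le1$.*

*(i) If $|I|>2^d$, there is a finite nonnegative combination $g$ of the criteria, with coefficients depending only on $M$ and $d$, such that the method applied to $(f_i+g)_{i\in I}$ yields an $(M,\varepsilon)$-solution of IMOP (2.1). For $\varepsilon>0$, the number of sweeps is polynomial in $d$, $1/(1-\kappa)$ and $\log(K/\varepsilon)$, where $K\ge2$ bounds all $|f_i+g|$ on $X$.*

*(ii) For a normalized instance with $n$ criteria and $\varepsilon>0$, an $(M,\varepsilon)$-solution can be computed in oracle time polynomial in $n$, $d$, $1/(1-\kappa)$, $\log(1/\varepsilon)$ and the encoding length of $M$.*

*Proof.* (i) Let $m=2^d$ and choose $W=1+2(1-\kappa)/d$. Then

$$m\le Q\le me^{1-\kappa}\le\frac m\kappa,\qquad\frac1{1-\theta}=1+\frac d{2(1-\kappa)}.$$

Put

$$q=\sup_{|J|=m}\min_{j\in J}p_j>0,\qquad r_j=(p_j-q)^+,\qquad g=\frac1{qQ}\sum_jr_jf_j.$$

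Fewer than $m$ of the $r_j$ are positive. For any $q'<q$, their indices can be completed to a set of $m$ indices with $p_j>q'$. It follows that $mq+\sum_jr_j\le\kappa$, and hence

$$Z:=qQ+\sum_jr_j\le\frac Qm\,\kappa\le1.$$

Run the method on $(f_i+g)_{i\in I}$ with $\eta=(1-\theta)\varepsilon/4$. By Theorem 3.2, some $\rho_k$ is at most $\varepsilon/4$. Minimizing the functions $\phi_k$, approximately if $\varepsilon>0$, gives $k$ and $x$ with $\phi_k(x)\le3\varepsilon/4$. By Lemma 3.1, $x$ is a $(Q-1,\varepsilon)$-solution of the modified problem. After multiplication by $qQ$, this reads, in terms of the original criteria,

$$q\Delta_i+q(Q-1)S+\sum_jr_j\Delta_j\ge-qQ\varepsilon.$$

Bound $\Delta_j$ by $S$ for $j\ne i$, and divide by $Z$. We get $\lambda\Delta_i+(1-\lambda)S\ge-\varepsilon$ with $\lambda=(q+r_i)/Z\ge p_i$. By (2.2), $x$ is an $(M,\varepsilon)$-solution.

To count sweeps, let $K_k\ge2$ bound all $|f_i+g+g_k|$, with $K_0=K$. Since $\|T_k(0)\|_\infty\le2K_k$, the fixed point of $T_k$ has norm at most $2K_k/(1-\theta)$. Iterate $T_k$ from zero, with error at most $(1-\theta)\eta/4$ in each sweep. After

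$$\left\lceil\frac1{1-\theta}\ln\frac{8K_k}{(1-\theta)\eta}\right\rceil$$

sweeps, the distance to the fixed point is at most $\eta/2$, so the residual is at most $\eta$. Since $W\le3$ and $|\phi_k|\le K_k+\|u^k\|_\infty$, we may take $K_{k+1}=13K_k/(1-\theta)$. This proves the count.

(ii) If $n\le2^d$, use Lemma 2.4. Otherwise use (i). Now $q$ is one of the $p_j$, and we may take $K=2+\sqrt d/q$. Each scalar objective is an explicit combination of criteria and at most $d+1$ Tchebycheff functions, with Lipschitz constant at most $Q/q$. The reference points can be rounded to polynomially many bits within the permitted error. Thus there are polynomially many scalar convex problems, each solvable in polynomial time. □

**Remark 3.4.** For infinite $I$, a sweep involves infinitely many scalar problems. If $M_i\to\infty$ and $\varepsilon>0$, finitely many criteria suffice. Suppose that $|\Delta_i|\le D$ for all $i$, and take a nonempty finite set $I'$ containing every $i$ with $p_i>\varepsilon/(4D)$. An $(M,\varepsilon/2)$-solution of the problem restricted to $I'$ satisfies $G_i\ge-\varepsilon/2$ for $i\in I'$, and hence $S\ge-\varepsilon/2$. For $i\notin I'$, it follows that $G_i\ge S-2Dp_i\ge-\varepsilon$.

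## 4 A lower bound for all approaches

We use the two-dimensional Sperner problem. For an integer $N\ge2$, each point $a\in\mathbb Z_{\ge0}^3$ with $a_1+a_2+a_3=N$ has a color $\chi(a)\in\{1,2,3\}$ such that $a_{\chi(a)}>0$. The task is to find an elementary triangle of this grid carrying all three colors. When $N$ is given in binary and $\chi$ by a circuit, the problem is PPAD-complete [1]. It requires $\Omega(N)$ deterministic color queries [2] and $\Omega(\sqrt N)$ randomized queries for success probability $2/3$ [5].

In this section, $d$ and the rational bounds $M$ are fixed, and

$$k=\lceil d/2\rceil,\qquad\kappa_{2^k}>1.$$

Implied constants may depend on $d$ and $M$, but not on $N$ or $\chi$. Call a map *locally computable* if its value at a point can be obtained with $O(1)$ color queries and, for a rational point, in polynomial time.

The first lemma is a continuous version of the three-color phenomenon of [6]. We give a direct proof of the form we need.

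**Lemma 4.1.** *For each fixed $m$, there is a locally computable, $N^{O(1)}$-Lipschitz map $R:\mathbb R_+^m\to\mathbb R_+^m$ that preserves the sum of the coordinates and keeps zero coordinates zero. For every $z$, either $R(z)$ has at most two nonzero coordinates, or its computation finds a trichromatic triangle.*

*Proof.* For $m\le2$, take the identity. For $m=3$, send each grid point $a$ to $N$ times the $\chi(a)$-th unit vector, and extend linearly over the cone spanned by each elementary triangle. The resulting map is continuous and preserves coordinate sums. The boundary condition on $\chi$ keeps zero coordinates zero. The vertices of each triangle form a nonsingular integer matrix with entries at most $N$, so Cramer's rule gives the Lipschitz bound. If the triangle used misses a color, the corresponding output coordinate is zero.

For $m>3$, apply this map successively to every triple of coordinates. Unless a trichromatic triangle is encountered, every triple acquires a zero and keeps it. At most two coordinates then remain nonzero. □

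Choose $J\subset I$ with $|J|\le2^k$ and $s:=\sum_{i\in J}p_i>1$. For nonempty $A\subset J$, define

$$e_A=\frac{s}{\sum_{i\in A}p_i}\,\mathbf 1_A\in\mathbb R^J,$$

where $\mathbf 1_A$ is the indicator vector of $A$. Then $e_J=\mathbf 1$. A change $t(\mathbf 1-e_{\{i\}})$ in the criteria, with $t>0$, gives $G_i=t(1-s)<0$. We shall make approximately such a change available at every point that does not reveal a trichromatic triangle.

We use $2k-1\le d$ variables, in blocks $x_1,\dots,x_k$. The block $x_1$ has one coordinate $x_{11}$, and every other block $x_l$ has two coordinates $x_{l1},x_{l2}$. Below, $c$ ranges over the coordinates of the relevant block. If $d$ is even, one variable is unused.

**Lemma 4.2.** *There are locally computable, $N^{O(1)}$-Lipschitz maps $B_{lc}:[-1,1]^d\to\mathbb R^J$ of norm $O(1)$, with $B_{lc}$ depending only on $x_1,\dots,x_{l-1}$, that have the following property. At each $x$, either a local computation finds a trichromatic triangle, or there are $i\in J$, coordinates $c_l$, signs $\sigma_l\in\{\pm1\}$ and numbers $\alpha_l\in[0,12]$ such that*

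$$\sigma_lx_{lc_l}<\tfrac12\quad(1\le l\le k),\qquad\sum_{l=1}^k\sigma_l\alpha_lB_{lc_l}(x)=e_{\{i\}}-\mathbf 1. \tag{4.1}$$

*Proof.* Choose ordered partitions $\mathcal P_0=\{J\},\mathcal P_1,\dots,\mathcal P_k$ of $J$, the last consisting of singletons. Each $A\in\mathcal P_{l-1}$ either splits into two blocks $A^+,A^-\in\mathcal P_l$, or remains a block, in which case we put $A^+=A^-=A$. Let $b_A=e_{A^+}-e_{A^-}$. Since $e_A$ is a convex combination of $e_{A^+}$ and $e_{A^-}$,

$$e_{A^\sigma}-e_A\in[0,1]\cdot\sigma b_A\qquad(\sigma=\pm1). \tag{4.2}$$

For a nonnegative vector $z$ indexed by the blocks of a partition, put $Z_A=\sum_{A'<A}z_{A'}$ and

$$\beta_{Ac}(z)=\bigl(\min\{c/3-Z_A,\ Z_A+z_A-c/3\}\bigr)^+,\qquad c=1,2.$$

This is the depth of the point $c/3$ in the interval $(Z_A,Z_A+z_A)$. The use of shifted thresholds is familiar from superposition theorems; see [18]. It gives two properties.

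(a) For each $c$, at most one block $A$ has $\beta_{Ac}(z)>0$, and that block has $z_A>0$.

(b) If $z$ is a probability vector with at most two nonzero entries, then some $\beta_{Ac}(z)$ is at least $1/6$. If it has only one nonzero entry, we may take $c=1$.

Property (a) holds because the intervals are disjoint. For (b), there is at most one breakpoint inside $(0,1)$, and its distance from one of $1/3$ and $2/3$ is at least $1/6$.

Start with $z^0(x)=1$, indexed by $\mathcal P_0$. For $l=1,\dots,k$, define

$$
\begin{aligned}
B_{lc}(x)&=\sum_{A\in\mathcal P_{l-1}}\beta_{Ac}(z^{l-1}(x))\,b_A,\\
w_E^l(x)&=\sum_{\substack{A\in\mathcal P_{l-1},\ \sigma=\pm1\\A^\sigma=E}}\ \sum_c\Bigl(\beta_{Ac}(z^{l-1}(x))-\tfrac1{12}\Bigr)^+\Bigl(\tfrac12-\sigma x_{lc}\Bigr)^+\qquad(E\in\mathcal P_l),\\
z^l(x)&=R\left(\frac{w^l(x)}{\max\{\|w^l(x)\|_1,\,1/12\}}\right).
\end{aligned}
$$

These formulas involve a bounded number of Lipschitz operations on bounded quantities, and $z^l$ depends only on $x_1,\dots,x_l$. The asserted regularity, dependence and computability follow from Lemma 4.1.

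Suppose that computing $z^1(x),\dots,z^k(x)$ finds no trichromatic triangle. We have $(\frac12-t)^++(\frac12+t)^+\ge1$ for every $t$. Together with (b), this shows inductively that $\|w^l(x)\|_1\ge1/12$ and that $z^l(x)$ is a probability vector with at most two nonzero entries.

Choose $A_k=\{i\}$ with $z^k_{A_k}(x)>0$, and work backward. If $z^l_{A_l}(x)>0$, then $w^l_{A_l}(x)>0$. Hence there are $A_{l-1}$, $\sigma_l$ and $c_l$ with

$$A_l=A_{l-1}^{\sigma_l},\qquad\sigma_lx_{lc_l}<\tfrac12,\qquad\beta_l:=\beta_{A_{l-1}c_l}(z^{l-1}(x))>\tfrac1{12}.$$

By (a), $z^{l-1}_{A_{l-1}}(x)>0$ and $B_{lc_l}(x)=\beta_lb_{A_{l-1}}$. Relation (4.2) now gives $e_{A_l}-e_{A_{l-1}}=\sigma_l\alpha_lB_{lc_l}(x)$ with $\alpha_l\in[0,12]$. Summing over $l$ proves (4.1). □

The maps $B_{lc}$ oscillate rapidly. Placing successive blocks of variables on widely separated scales nevertheless allows us to build convex criteria from them.

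**Theorem 4.3.** *Fix $d$ and rational bounds $M$ with $\kappa_{2^{\lceil d/2\rceil}}>1$. There is a constant $C$ such that every Sperner coloring of size $N$ determines a normalized instance of IMOP (2.1) with the following properties.*

*(i) The criteria are convex and of class $C^2$, and only finitely many are distinct. Their values, gradients and Hessians are locally computable.*

*(ii) From any $(M,N^{-C})$-solution, a local computation finds a trichromatic triangle.*

*Proof.* Let $N^{C_0}$, with $C_0$ a positive integer, be a Lipschitz constant for all $B_{lc}$. Let $\mu$ be the reciprocal of a large integer, to be chosen depending only on $d$ and $M$. The implied constants below do not depend on $\mu$. Put

$$h=\mu N^{-C_0},\qquad\gamma=\mu^4h^2.$$

We first smooth $B_{lc}$. The function

$$\omega(t)=\begin{cases}1-10|t|^3+15t^4-6|t|^5,&|t|\le1,\\0,&|t|>1,\end{cases}$$

is nonnegative and $C^2$, and its integer translates sum to one. Let $\tilde B_{lc}$ interpolate $B_{lc}$ on the grid of mesh $h$ in the variables $x_1,\dots,x_{l-1}$, using tensor products of translates of $\omega(\cdot/h)$. For $l=1$ the map is constant and is left unchanged. At each point, at most $2^d$ grid values contribute. Hence $\tilde B_{lc}$ and its first two derivatives are locally computable, and

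$$|\tilde B_{lc}-B_{lc}|=O(\mu),\qquad\|D\tilde B_{lc}\|=O(h^{-1}),\qquad\|D^2\tilde B_{lc}\|=O(h^{-2}). \tag{4.3}$$

Define the criteria indexed by $J$ by

$$F_J(x)=\sum_{l=1}^k\gamma^l\Bigl(\mu|x_l|^2\,\mathbf 1-\sum_cx_{lc}\tilde B_{lc}(x)\Bigr). \tag{4.4}$$

Let every criterion outside $J$ be a copy of one fixed criterion in $J$. Then $F(0)=0$. The gradients have norm $O(\gamma/h)$, which is at most one for small $\mu$.

To verify convexity, take a direction $\xi=(\xi_1,\dots,\xi_k)$ and put $\zeta_l=\gamma^{l/2}\xi_l$. Write $\xi_{<l}=(\xi_1,\dots,\xi_{l-1})$, so that $\gamma^{l/2}|\xi_{<l}|\le\gamma^{1/2}|\zeta|$. By (4.3), for each $j\in J$,

$$
\begin{aligned}
D^2f_j(x)[\xi,\xi]&\ge\sum_l\gamma^l\Bigl(2\mu|\xi_l|^2-O(h^{-1})|\xi_l||\xi_{<l}|-O(h^{-2})|\xi_{<l}|^2\Bigr)\\
&\ge\bigl(2\mu-O(\gamma^{1/2}/h)-O(\gamma/h^2)\bigr)|\zeta|^2=\bigl(2\mu-O(\mu^2)\bigr)|\zeta|^2.
\end{aligned}
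$$

This is nonnegative for small $\mu$, which proves (i).

Now let $x$ be a point at which the computation of Lemma 4.2 finds no trichromatic triangle, and take the data in (4.1). Put $t=\gamma^k/24$. Obtain $y$ from $x$ by adding $\sigma_l\alpha_lt\gamma^{-l}$ to $x_{lc_l}$ for every $l$. Each change has size at most $1/2$, and $\sigma_lx_{lc_l}<1/2$. Thus $y\in[-1,1]^d$. From (4.4),

$$
\begin{aligned}
F_J(y)-F_J(x)={}&-t\sum_l\sigma_l\alpha_l\tilde B_{lc_l}(x)-\sum_{l,c}\gamma^ly_{lc}\bigl(\tilde B_{lc}(y)-\tilde B_{lc}(x)\bigr)\\
&+\mu\sum_l\gamma^l\bigl(|y_l|^2-|x_l|^2\bigr)\mathbf 1.
\end{aligned}
$$

By (4.1) and (4.3), the first term is $t(\mathbf 1-e_{\{i\}})+O(\mu t)$. The variables on which $\tilde B_{lc}$ depends change by $O(t\gamma^{1-l})$, so the second term is $O(t\gamma/h)=O(\mu t)$. The third is $O(\mu t)$ as well. Consequently,

$$\Delta_i(x,y)\le t\bigl(1-s/p_i+O(\mu)\bigr),\qquad S(x,y)\le t\bigl(1+O(\mu)\bigr).$$

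For small $\mu$, it follows that

$$G_i(x,y)\le t\bigl(1-s+O(\mu)\bigr)\le-\tfrac12(s-1)t.$$

Fix such a $\mu$. Since $t=\mu^{6k}N^{-2kC_0}/24$ and $N\ge2$, there is an integer $C$ with $N^{-C}<(s-1)t/2$ for all $N$. Then $x$ is not an $(M,N^{-C})$-solution. This proves (ii). □

**Corollary 4.4.** *Fix $d$ and rational bounds $M$ with $\kappa_{2^{\lceil d/2\rceil}}>1$.*

*(i) There is $a=a(d,M)>0$ such that any algorithm that finds an $(M,\varepsilon)$-solution of every normalized instance with probability at least $2/3$ needs $\Omega(\varepsilon^{-a})$ oracle calls. This holds even for $C^2$ criteria, when each call returns all their exact values, gradients and Hessians.*

*(ii) If $I$ is finite and $\kappa_{d+1}\le1$, every instance has a solution, and finding an $(M,\varepsilon)$-solution in the program model, with $\varepsilon$ given in binary, is PPAD-complete.*

*Proof.* For (i), apply Theorem 4.3 with $N=\lfloor\varepsilon^{-1/C}\rfloor$. Each oracle call is simulated by $O(1)$ color queries, so the randomized Sperner bound gives $a=1/(2C)$. For (ii), Theorem 4.3 is a polynomial-time reduction from the Sperner problem. Existence and membership in PPAD follow from Proposition 2.5. □

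For $n\ge2$, let $M^*(n,d)$ be the infimum of the rational uniform bounds $M$ for which some algorithm finds an $(M,\varepsilon)$-solution of every normalized instance with $n$ criteria and $d$ variables, using a number of oracle calls polynomial in $\log(1/\varepsilon)$.

**Corollary 4.5.** *For all $n\ge2$ and $d\ge1$,*

$$\min\{n,2^{\lceil d/2\rceil}\}\ \le\ 1+M^*(n,d)\ \le\ \min\{n,2^d\}.$$

*In particular, $M^*(n,d)=n-1$ whenever $d\ge2\lceil\log_2n\rceil-1$.*

*Proof.* For a uniform bound, $\kappa_m=\min\{n,m\}/(1+M)$. The lower estimate follows from Corollary 4.4(i). The upper estimate follows from Lemma 2.4 and Theorem 3.3(ii). □

## 5 Examples

**Example 5.1.** This example shows the role of the reference point. For $b>0$, let

$$X=[0,1],\qquad f_0(x)=x,\qquad f_i(x)=\frac{b\,i}{i+1}(1-x)\quad(i\ge1).$$

The ideal point is $0$, and the usual Tchebycheff function $\tau_u$ with $u=0$ is minimized at $x=b/(1+b)$. Moving from there to $1$ gives gain-to-loss ratios approaching $b$, which can be arbitrarily large.

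Now take $\theta=1/2$ and $\eta=0$, so that Theorem 3.2 guarantees a $(2,0)$-solution. If $b\ge2$, the fixed point is $u^0=(1,0,0,\dots)$. Then $\phi_0(x)=b(1-x)$ and $\rho_0=0$, so the first round certifies $x=1$.

If $b=1$, the fixed point is $u^0=\frac13\mathbf 1$. Then $\phi_0(x)=\max\{x,1-x\}-\frac13$ and $\rho_0=\frac16$. All the functions $f_i+2\phi_0$ are minimized at $x=\frac12$. Hence $\rho_1=0$, and the second round certifies that point.

**Example 5.2.** Prescribe $M_i=i+2$ for $i=1,2,\dots$. Then $\kappa_\infty=\infty$, so (1.1) fails. On the other hand,

$$\kappa_4=\sum_{j=4}^7\frac1j<0.76,\qquad\kappa_6=\sum_{j=4}^9\frac1j<0.996,\qquad\kappa_8=\sum_{j=4}^{11}\frac1j>1.18.$$

With two variables, Theorem 3.3 attains these bounds. With five variables, solutions still exist, but finding one requires $\varepsilon^{-\Omega(1)}$ oracle calls in the worst case.

**Example 5.3.** Consider $1024$ criteria in $19$ variables. A properly efficient solution with uniform bound $19$ always exists, and equal weights give the bound $1023$. For every rational $M$ with $19\le M<1023$, finding an $\varepsilon$-properly efficient solution with bound $M$ is PPAD-complete.

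## 6 Conclusions

For convex, equi-Lipschitz criteria on a compact convex set, the summability condition (1.1) can be replaced by a strict inequality on sets of only $2^d$ criteria. An efficient method cannot in general make do with a condition on sets of subexponential size. Table 1 collects the results.

Table 1: Prescribed trade-off bounds for IMOP (2.1). Complexity statements refer to normalized instances.

| Condition | Result | Reference |
|---|---|---|
| $\kappa_\infty\le1$ | One weighted sum suffices | Lemma 2.4, after [12] |
| $\kappa_{2^d}<1$ | At most $d+1$ Tchebycheff rounds; for finite $I$, time polynomial in the input size and $1/(1-\kappa_{2^d})$ | Theorem 3.3 |
| $\kappa_{2^{\lceil d/2\rceil}}>1$ | Any method that always succeeds needs $\varepsilon^{-\Omega(1)}$ calls | Corollary 4.4(i) |
| $\kappa_{d+1}\le1<\kappa_{2^{\lceil d/2\rceil}}$ | Solutions exist; for finite $I$, finding one is PPAD-complete | Corollary 4.4(ii) |

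The lower bounds concern worst-case instances as $\varepsilon\to0$, and we have not optimized the exponent $a$. Corollary 4.5 determines the best efficiently attainable uniform bound exactly when $n\le2^{\lceil d/2\rceil}$. For larger $n$, closing the gap between $2^{\lceil d/2\rceil}$ and $\min\{n,2^d\}$ remains open.
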